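# Barely Robust Learning Can Be Harder Than Strongly Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Montasser, Shakhnarovich and Zhang showed that learning a predictor robust at radius $1$ on almost all of the data is equivalent to learning an accurate predictor robust at radius $2$ on a small fraction of it. We show that the passage from the strong guarantee to the weak one cannot be made efficient. If one-way functions exist, there is a task with a polynomial-time predictor that is perfectly robust at radius $1$, on which no polynomial-size predictor is nontrivially robust at radius $1+o(1)$. Unconditionally, and for every norm, we give nearly matching bounds on the number of test-time evaluations that a black-box conversion needs. This number is $\Theta(2^d)$ for $\ell_\infty$, however small the gain in radius. At radius $2$, it is finite exactly when the unit ball is a polytope.

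**Keywords:** Adversarially Robust Learning, Boosting, Lower Bounds

## 1 Introduction

We study binary classification in $\mathbb R^d$ against test-time perturbations of bounded norm. Let $K$ be the closed unit ball of the norm. For a target concept $c$ and a distribution $D$, we measure a predictor $g$ by its natural error and by its robustness at radius $\lambda$:
$$
\mathrm{err}(g)=\Pr_{x\sim D}[g(x)\ne c(x)],\qquad
\mathrm{rob}_\lambda(g)=\Pr_{x\sim D}[g\text{ is constant on }x+\lambda K].
$$
We normalize the adversary's budget to $1$. A *strongly robust* learner makes $\mathrm{err}$ close to $0$ and $\mathrm{rob}_1$ close to $1$. A *barely robust* learner achieves $\mathrm{err}\le\epsilon$ and $\mathrm{rob}_2\ge\beta$, where $\beta$ may be small.

Blum et al. (2022) gave an algorithm that boosts barely robust learners to strongly robust ones. It suggests a recipe for practice: train several networks at twice the desired radius and combine them. They justified the doubled radius by a converse (their Theorem 6), which turns any strongly robust learner into a barely robust one with $\beta\approx1/2$. However, the predictor produced by this converse searches a whole ball around every test point. The recipe needs predictors that can actually be evaluated, so we ask:

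> *If an efficient predictor is strongly robust, must some efficient predictor be barely robust?*

We show that the answer is no, even if $\beta$ tends to $0$ and the radius $2$ is relaxed to $1+o(1)$. We then determine the cost of a generic conversion in terms of the geometry of $K$.

### 1.1 Main Contributions

The better of the two constant predictors has $\mathrm{rob}_\lambda=1$ and $\mathrm{err}\le1/2$. So robustness equal to twice the error is trivial. Our first result gives a task on which efficient predictors can do essentially no better.

**Theorem 1.** *Suppose that one-way functions secure against polynomial-size circuits exist. Consider the $\ell_p$ norm, where $p\ge1$ is rational or $p=\infty$. There are polynomial-time computable concepts $c_n$ and distributions $D_n$, in dimension $d=\mathrm{poly}(n)$, such that $\mathrm{rob}_1(c_n)=1$, while every polynomial-size family of predictors $g_n$ satisfies*
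$$
\mathrm{rob}_{1+1/n}(g_n)\le(2+1/n)\,\mathrm{err}(g_n)+n^{-\omega(1)}.
$$

Strongly robust learning of $c_n$ needs no data, since the learner can output $c_n$. By contrast, for inverse-polynomial $\beta$ and large $n$, no polynomial-size predictor has $\mathrm{rob}_2\ge\beta$ and $\mathrm{err}\le\beta/3$, regardless of how it is trained. The most permissive boosting result of Blum et al. (their Corollary 2) asks for error $\beta/6$.

For exact and unconditional bounds, we count evaluations of the strongly robust predictor.

**Definition 1 (Converter).** A *$Q$-query rule* $g$ computes a label $g^h(z)$ deterministically from $z$ and at most $Q$ adaptive evaluations of a predictor $h$, at arbitrary points. A *$Q$-query converter* is a randomized procedure that uses at most $M$ labeled examples and evaluations of $h$ in total, and outputs a $Q$-query rule. Its running time is unrestricted, and $M$ is any finite number independent of $h,c,D$.

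Let $\mathcal Q=\mathcal Q(\lambda,\beta,\epsilon,\delta)$ be the least $Q$ for which some converter has the following guarantee. For all $c,D$ with $\mathrm{rob}_1(c)=1$, given $h=c$, it achieves $\mathrm{rob}_\lambda(g^h)\ge\beta$ and $\mathrm{err}(g^h)\le\epsilon$ with probability at least $1-\delta$. If there is no such $Q$, set $\mathcal Q=\infty$.

Taking $h=c$ gives the converter a perfect strongly robust learner. Our upper bound also works for imperfect $h$. The relevant geometric quantity is the *piercing number*
$$
P(\lambda)=\min\{|F|:F\subseteq K,\ \lambda K\subseteq F+K\}.
$$
This is the number of points of $K$ needed to hit every unit ball centered in $\lambda K$. We also use its fractional version, and the fractional covering number:
$$
P^*(\lambda)=\sup_\mu\frac1{\sup_{u\in K}\mu(u+K)},\qquad
C^*(\lambda)=\sup_\mu\frac1{\sup_{u\in\mathbb R^d}\mu(u+K)}.
$$
Here $\mu$ ranges over probability measures on $\lambda K$.

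**Theorem 3.** *For every norm, $\lambda\in(1,2]$, $\beta\in(0,1/2)$ and $\epsilon,\delta\in(0,1)$:*

1. *$\mathcal Q\le P(\lambda)$.*
2. *If $\beta>2\sqrt\epsilon$, then $\mathcal Q\ge(\beta-2\sqrt\epsilon)P^*(\lambda)$.*
3. *If $\beta>2\epsilon$, then $\mathcal Q\ge(\beta-2\epsilon)C^*(\lambda)\ge(\beta-2\epsilon)\lambda^d$.*

In every norm, $P$ and $P^*$ agree up to a factor $O(d^2)$ and an exponentially small change in $\lambda$ (Lemma 6). So the first two parts characterize $\mathcal Q$ for fixed $\beta$ and small $\epsilon$, which is the regime of the converse of Blum et al. At the radius they require, there is a dichotomy.

**Theorem 4.** *Let $0<2\epsilon<\beta<1/2$ and $\delta\in(0,1)$. Then $\mathcal Q(2,\beta,\epsilon,\delta)$ is finite if and only if $K$ is a polytope.*

**Landscape for $\ell_p$ Norms.** Evaluating these bounds gives the following.

**Corollary I.** *Fix $0<2\sqrt\epsilon<\beta<1/2$ and $\delta\in(0,1)$, and write $\kappa=1-\lambda^{-p}$.*

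| Norm | Radius | $\mathcal Q$ |
|---|---|---|
| $\ell_\infty$ | $1<\lambda\le2$ | $\Theta(2^d)$ |
| $\ell_2$ | fixed $1<\lambda\le\sqrt2$ | $\lambda^{d+o(d)}$ |
| $\ell_2$ | fixed $\sqrt2<\lambda<2$ | $(1-\lambda^2/4)^{-d/2+o(d)}$ |
| $\ell_p$, $1\le p<\infty$ | $1<\lambda\le3/2$ | between $\Omega(e^{\kappa d/2})$ and $5d\cdot5^{8\kappa d}$ |
| $\ell_p$, $1<p<\infty$, $d\ge2$ | $\lambda=2$ | $\infty$ |

*All rows but the third hold whenever $0<2\epsilon<\beta<1/2$. For $p<\infty$, large $d$ and $d^2\le Q\le e^{d/10}$, the best radius attainable with $Q$ evaluations is $1+\Theta\!\left(\frac{\log Q}{pd}\right)$.*

### 1.2 Related Work

The closest results are the converse of Blum et al. (2022) and a reduction of Tramèr (2022), which turns a robust classifier into a detector of adversarial examples at twice the radius. Tramèr points out that his reduction is inefficient. Neither paper proves a lower bound on this cost. Our upper bound is a discretization of the expansion trick of Blum et al.

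Bubeck et al. (2019), Degwekar et al. (2019) and Garg et al. (2020) construct computational separations for robust classification. We take from this line of work the idea of combining cryptography with error-correcting codes. The usual hardness argument makes the two classes indistinguishable after perturbation. This bounds robust accuracy by about $1/2$, which a barely robust predictor can easily afford. Theorem 1 drives robustness down to a negligible fraction when the error is negligible, and it keeps an efficient, perfectly robust classifier at almost the same radius.

Ashtiani et al. (2020) and Głuch and Urbanke (2021) study the query cost of certifying or attacking a given model, and Goldwasser et al. (2022) give cryptographic obstacles to certification. A converter need not certify anything, and may output a different predictor. The recent sample complexity bounds for robust learning of VC classes (Montasser, 2026; Hanneke and Shaeiri, 2026) concern a different resource.

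Fractional covering numbers of convex bodies are studied by Naszódi (2009, 2016) and Artstein-Avidan and Slomka (2015). Our comparison of $P$ with $P^*$ uses the standard combination of a net with the greedy argument of Lovász (1975), as in Naszódi (2016).

## 2 Preliminaries

Labels are $\pm1$, and all procedures are assumed measurable. The concepts in Theorem 1 compare each coordinate with a rational threshold and run a polynomial-time algorithm on the resulting bits. Of a *polynomial-size predictor* we require only that a polynomial-size Boolean circuit computes it on inputs with $O(\log n)$-bit rational coordinates.

We use two published results.

* **Pseudorandom generators** (Håstad et al., 1999). Under the assumption of Theorem 1, there is a polynomial-time map $G:\{0,1\}^n\to\{\pm1\}^{2n}$ whose output on a uniform seed is distinguished from uniform by any polynomial-size circuit family with advantage only $n^{-\omega(1)}$.
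* **Polynomial reconstruction** (Guruswami and Sudan, 1999). Given a prime $q>n$, a set $T\subseteq\mathbb F_q^2$ and $t>\sqrt{n|T|}$, one can list in time $\mathrm{poly}(q)$ all polynomials of degree less than $n$ whose graphs contain at least $t$ points of $T$.

We also use the volume bound: a subset of a ball of radius $\rho$ in a $k$-dimensional normed space contains an $\eta$-net of itself of size at most $(1+2\rho/\eta)^k$.

In all our lower bounds the data lie on *levels* $j=0,\dots,L$, and level $j$ has label $(-1)^j$. For a parameter $r>0$, level $j$ has probability $\pi_j=r^j/\sum_{i=0}^Lr^i$. If $\theta\ge0$ and $a_j,e_j\in[0,1]$ satisfy $a_j\le e_{j-1}+\theta$ for all $j\ge1$, then $\pi_j=r\pi_{j-1}$ gives
$$
\sum_{j=0}^L\pi_ja_j\le\pi_0+\theta+r\sum_{j=0}^L\pi_je_j.\tag{1}
$$

## 3 Strong Robustness Does Not Yield Efficient Barely Robust Predictors

In this section we prove Theorem 1.

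**High-level Strategy.** An input is a list of locks, each with a slot for a key. Its label is the parity of the number of open locks. At level $j$, the first $j$ locks come with their keys, and the others have no key at all. Keys are encoded so that they survive every perturbation of norm $1$, which makes the concept robust.

A slightly larger perturbation erases the last key. An efficient predictor cannot tell a lock whose key was erased from a lock that has none, so the perturbed point looks like a *natural* point of level $j-1$. Being robust and correct at one level therefore forces natural errors at the level below. Only level $0$ escapes, and it has negligible mass.

The encoding is provided by the following lemma.

**Lemma 2.** *For $p$ as in Theorem 1, there are $k=\mathrm{poly}(n)$ and polynomial-time maps $\mathrm{Enc}:\{0,1\}^n\to\mathbb R^k$ and $\mathrm{Dec}$, where $\mathrm{Dec}(u)$ is a list of $n$-bit strings, such that for every $s$,*
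$$
\|\mathrm{Enc}(s)\|_p\le1+1/n,\qquad\text{and}\qquad
\|u-\mathrm{Enc}(s)\|_p\le1\ \Longrightarrow\ s\in\mathrm{Dec}(u).
$$
*The entries of $\mathrm{Enc}(s)$ are $O(\log n)$-bit rationals, and $\mathrm{Dec}$ accesses $u$ only through comparisons with a rational threshold.*

**Proof.** For $p=\infty$, let $\mathrm{Enc}(s)_i=(1+1/n)(2s_i-1)$ and decode by signs.

For $p<\infty$, let $\tau=1/(4n)$ and let $q$ be the least prime above $8n\tau^{-\lceil p\rceil-2}$. Choose an $O(\log n)$-bit rational $b$ with $q^{-1/p}\le b\le(1+\tau)q^{-1/p}$. Index coordinates by $\mathbb F_q^2$, and let $f_s(X)=\sum_is_iX^{i-1}$. Define $\mathrm{Enc}(s)$ to be $(1+2\tau)b$ on the graph of $f_s$ and $0$ elsewhere. Its norm is at most $(1+2\tau)(1+\tau)\le1+1/n$.

Given $u$, let $T$ be the set of coordinates exceeding $\tau b$. Suppose that $\|u-\mathrm{Enc}(s)\|_p^p\le1$.

* Each point of the graph outside $T$ contributes at least $(1+\tau)^pb^p\ge(1+\tau)/q$ to this sum. So $T$ contains at least $q-q/(1+\tau)\ge q\tau/2$ points of the graph.
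* Each point of $T$ outside the graph contributes at least $\tau^p/q$. So $|T|\le q+q\tau^{-p}\le2q\tau^{-\lceil p\rceil}$.

The choice of $q$ now gives $q\tau/2>\sqrt{n|T|}$. Whenever this inequality holds, $\mathrm{Dec}$ runs polynomial reconstruction with $t=q\tau/2$ and returns the coefficient vectors that lie in $\{0,1\}^n$. Otherwise it returns the empty list. ∎

**Proof of Theorem 1.** Let $L=n^2$ and $r=1+1/n$, so that $\pi_0\le r^{-L}\le2^{-n}$.

**Construction.** Write an input as $x=(w_1,u_1,\dots,w_L,u_L)$, with $w_i\in\mathbb R^{2n}$ and $u_i\in\mathbb R^k$. Segment $i$ is *open* if $G(s)=\mathrm{sign}(w_i)$ for some $s\in\mathrm{Dec}(u_i)$, where $\mathrm{sign}(0)=-1$. Define
$$
c_n(x)=(-1)^{\#\{\text{open segments of }x\}}.
$$
The level-$j$ distribution $D^{(j)}$ has independent segments:

* For $i\le j$, $(w_i,u_i)=(2G(s_i),\mathrm{Enc}(s_i))$, with $s_i$ uniform.
* For $i>j$, $(w_i,u_i)=(2\omega_i,0)$, with $\omega_i$ uniform among the strings in $\{\pm1\}^{2n}$ outside the range of $G$.

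Set $D_n=\sum_j\pi_jD^{(j)}$.

**Robustness of the Concept.** A perturbation of norm at most $1$ changes no sign in any $w_i$, and moves each $u_i$ by at most $1$. The first $j$ segments stay open by Lemma 2. The others cannot open, because $\omega_i$ has no preimage. Thus $c_n\equiv(-1)^j$ on the unit ball around each point of level $j$.

**Analysis of Efficient Predictors.** Let $g=g_n$ have polynomial size. Under $D^{(j)}$, let $e_j$ be the probability that $g(x)\ne(-1)^j$. Let $a_j$ be the probability that $g\equiv(-1)^j$ on $x+(1+1/n)K$.

For $j\ge1$ and $x\sim D^{(j)}$, obtain $x'$ by setting $u_j=0$. Then $\|x-x'\|_p\le1+1/n$, so $a_j\le\Pr[g(x')=(-1)^j]$.

The law of $x'$ differs from $D^{(j-1)}$ only in that $w_j$ is $2G(s_j)$ instead of $2\omega_j$. The law of $\omega_j$ is within total variation distance $2^{-n}$ of uniform. For each $n$, hardwire into $g$ the index $j$ and the values of the other segments that maximize its distinguishing advantage. This gives a polynomial-size distinguisher for $G$. Hence there is $\theta=n^{-\omega(1)}$ such that, for all $j\ge1$,
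$$
a_j\le\Pr_{x\sim D^{(j-1)}}[g(x)=(-1)^j]+\theta=e_{j-1}+\theta.
$$
A point at which $g$ is robust is either misclassified or counted by $a_j$. By (1),
$$
\mathrm{rob}_{1+1/n}(g)\le\mathrm{err}(g)+\sum_j\pi_ja_j\le(2+1/n)\,\mathrm{err}(g)+2^{-n}+\theta.\qquad∎
$$

The attack $x\mapsto x'$ is efficient and does not depend on $g$. So the theorem also holds against polynomial-time adversaries with no access to the predictor.

## 4 The Cost of Black-Box Conversion

We now prove Theorems 3 and 4.

**High-level Strategy.** We keep the levels of Section 3 and hide a ball in place of a key. The concepts at levels $j-1$ and $j$ differ only in a region that few evaluations are unlikely to find. We place many independent copies of this construction far apart, so that training reveals nothing about most of them.

**Definition 2 (Ladder).** A *ladder* of length $L$ at radius $\lambda\le2$ is a random sequence $(x_j,\chi_j)_{j=0}^L$ of points and colorings $\chi_j:(2L+1)K\to\{\pm1\}$ such that
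$$
x_0=0,\qquad\|x_j-x_{j-1}\|\le\lambda,\qquad\chi_j\equiv(-1)^j\text{ on }x_j+K.
$$
It is *$(Q,\theta)$-hidden* if every $Q$-query rule $g$ satisfies, for all $j\ge1$,
$$
\Pr\big[g^{\chi_j}(x_{j-1})\ne g^{\chi_{j-1}}(x_{j-1})\big]\le\theta.
$$

The key lemma says that a hidden ladder defeats every converter, including those that succeed only with small probability.

**Lemma 5.** *Suppose that a $(Q,\theta)$-hidden ladder of length $L$ exists at radius $\lambda$, and that $\mathcal Q(\lambda,\beta,\epsilon,\delta)\le Q<\infty$ for some $\delta<1$. Then for every $r>0$,*
$$
\beta\le(1+r)\epsilon+\pi_0+\theta.
$$

**Proof.** Fix a successful converter, with training budget $M$. Choose sites $z_1,\dots,z_N$ whose cells $z_i+(2L+1)K$ are disjoint. We will let $N\to\infty$.

For each site, independently draw a ladder $(x^i_j,\chi^i_j)_j$ and an independent level $J_i\sim\pi$. Denote this pair by $\xi_i$. Set $c(z_i+u)=\chi^i_{J_i}(u)$ on cell $i$, and $c=-1$ outside the cells. Let $D$ be uniform on the points $z_i+x^i_{J_i}$. Then $\mathrm{rob}_1(c)=1$.

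**Conditioning on Training.** Fix the converter's coins and the site indices of its examples. Run it, revealing $\xi_i$ whenever it receives an example from cell $i$ or evaluates a point there. At most $M$ sites are revealed. Condition on all revealed values. The output rule $g$ is now fixed, and the variables $\xi_i$ in the set $I$ of unrevealed sites remain independent with their original law.

**One Site.** For $i\in I$, define
$$
W_i=\mathbf 1\big[g^c(z_i+x^i_{J_i})\ne(-1)^{J_i}\big],\qquad
A_i=\mathbf 1\big[J_i=0\ \text{ or }\ g^c(z_i+x^i_{J_i-1})=(-1)^{J_i}\big],
$$
and let $Y_i=A_i-rW_i$. If $g^c$ is robust at radius $\lambda$ at the natural point of site $i$, then $W_i+A_i\ge1$. Therefore
$$
\mathrm{rob}_\lambda(g^c)\le\frac MN+(1+r)\,\mathrm{err}(g^c)+\frac1N\sum_{i\in I}Y_i.\tag{2}
$$
Given the variables $\xi_{-i}$ of the other sites, $g$ acts as a fixed $Q$-query rule on the coloring of cell $i$. Put $a_j=\mathbb E[A_i\mid\xi_{-i},J_i=j]$ and $e_j=\mathbb E[W_i\mid\xi_{-i},J_i=j]$. Since the ladder is hidden, $a_j\le e_{j-1}+\theta$ for $j\ge1$. By (1),
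$$
\mathbb E[Y_i\mid\xi_{-i}]\le\pi_0+\theta.\tag{3}
$$

**Concentration.** The $Y_i$ may be dependent, because $g$ can query other cells. We use a variance bound in the style of Efron and Stein (1981). The maps $\Delta_kY=Y-\mathbb E[Y\mid\xi_{-k}]$, for $k\in I$, are commuting orthogonal projections of $L^2$. Hence
$$
\mathbb E\Big(\sum_{i\in I}\Delta_iY_i\Big)^2
=\sum_{i,k\in I}\langle\Delta_kY_i,\Delta_iY_k\rangle
\le\sum_{i,k\in I}\|\Delta_kY_i\|_{L^2}^2.
$$
The term $\|\Delta_kY_i\|_{L^2}^2$ is half the expected squared change of $Y_i$ when $\xi_k$ is resampled. That change is at most $1+r$ in absolute value, and it is zero unless the computation of $Y_i$ reads site $k$. This computation reads at most $2Q+1$ sites. So the right side is at most $N(2Q+1)(1+r)^2$.

By Chebyshev's inequality, (2) and (3), with probability $1-o(1)$ as $N\to\infty$,
$$
\mathrm{rob}_\lambda(g^c)\le(1+r)\,\mathrm{err}(g^c)+\pi_0+\theta+o(1),
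$$
uniformly in the conditioning. The converter succeeds with probability at least $1-\delta>0$, so for large $N$ both events occur together. Letting $N\to\infty$ proves the lemma. ∎

**Proof of Theorem 3.**

**Upper Bound.** Let $F\subseteq K$ be finite with $\lambda K\subseteq F+K$. For a label $y$, define
$$
g_y^h(z)=\begin{cases}y&\text{if }h(z+u)=y\text{ for some }u\in F,\\-y&\text{otherwise.}\end{cases}\tag{4}
$$
Suppose that $h\equiv c(x)$ on $x+K$. Since $F\subseteq K$, we have $g_y^h(x)=c(x)$. Suppose also that $c(x)=y$ and $z\in x+\lambda K$. Then $x-z\in u+K$ for some $u\in F$. Thus $z+u\in x+K$, and $g_y^h(z)=y$.

The converter outputs $g_y$ for the majority label $y$ among $\lceil\ln(1/\delta)/(2\eta^2)\rceil$ examples. By Hoeffding's inequality, this label has mass at least $1/2-\eta$ with probability at least $1-\delta$. So if $h\equiv c(x)$ on $x+K$ for all but an $\epsilon'$ fraction of $x$, then
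$$
\mathrm{err}(g_y^h)\le\epsilon',\qquad\mathrm{rob}_\lambda(g_y^h)\ge1/2-\eta-\epsilon'.
$$
Taking $h=c$ and $\eta=1/2-\beta$ proves part 1.

**Lower Bounds.** Suppose that $Q=\mathcal Q$ is finite, and let $\mu$ be a probability measure on $\lambda K$. Draw $v_1,\dots,v_L$ independently from $\mu$, and set $x_j=v_1+\dots+v_j$. To obtain $\chi_j$, start from the constant coloring $-1$ and, for $i=0,\dots,j$ in order, paint $x_i+K$ with $(-1)^i$. This is a ladder.

The colorings $\chi_{j-1}$ and $\chi_j$ differ only inside $x_j+K$. The queries made in computing $g^{\chi_{j-1}}(x_{j-1})$ are independent of $v_j$. A query $x_{j-1}+u$ lies in $x_j+K$ exactly when $v_j\in u+K$. By a union bound, the ladder is $(Q,\theta)$-hidden with
$$
\theta=Q\sup_{u\in\mathbb R^d}\mu(u+K).
$$
Apply Lemma 5 with $r=1$, let $L\to\infty$, and optimize over $\mu$. This gives $\beta\le2\epsilon+Q/C^*(\lambda)$. The uniform measure on $\lambda K$ shows that $C^*(\lambda)\ge\lambda^d$. This proves part 3.

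For part 2, take $L=1$. The second ball has the same color as the background, so $\chi_0$ and $\chi_1$ differ only in $K\cap(x_1+K)$. Queries outside $K$ are now useless, and we may take
$$
\theta=Q\sup_{u\in K}\mu(u+K).
$$
Choose $1+r=1/\sqrt\epsilon$, so that $\pi_0=\sqrt\epsilon$. Lemma 5 and optimization over $\mu$ give $\beta\le2\sqrt\epsilon+Q/P^*(\lambda)$. ∎

At radius $2$ we can build a ladder whose consecutive colorings differ at a single point.

**Proof of Theorem 4.** Suppose first that $K$ is a polytope with vertices $b_1,\dots,b_m$. Let $F$ be the finite set of their convex combinations with coefficients in $\frac1m\mathbb Z$. Consider a convex combination $w=\sum_iw_ib_i$. Since $\sum_i\lfloor2mw_i\rfloor\ge m$, there are $t_i\in\frac1m\mathbb Z$ with $0\le t_i\le2w_i$ and $\sum_it_i=1$. Then
$$
u=\sum_it_ib_i\in F,\qquad2w-u=\sum_i(2w_i-t_i)b_i\in K.
$$
So $2K\subseteq F+K$, and Theorem 3 gives $\mathcal Q<\infty$.

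Now suppose that $K$ is not a polytope. Then it has infinitely many extreme points. By compactness, infinitely many lie within distance $1/4$ of some unit vector. Choose $R$ of these, draw $b_1,\dots,b_L$ independently and uniformly from them, and set $x_j=2(b_1+\dots+b_j)$.

Nonconsecutive balls $x_i+K$ and $x_j+K$ are disjoint, because $\|x_i-x_j\|\ge\frac32|i-j|\ge3$. Consecutive balls meet only at $t_j=x_{j-1}+b_j$. Indeed, if $u\in K\cap(2b_j+K)$, then the extreme point $b_j$ is the midpoint of $u\in K$ and $2b_j-u\in K$, which forces $u=b_j$.

Define $\chi_j$ to be $-1$ outside all $L+1$ balls, and $(-1)^i$ at points that belong only to ball $i$. At the touching points, set
$$
\chi_j(t_i)=\begin{cases}(-1)^i&i\le j,\\(-1)^{i-1}&i>j.\end{cases}
$$
This is a ladder, and $\chi_{j-1}$ and $\chi_j$ differ only at $t_j$.

On a given input $x_{j-1}$, a $Q$-query rule is a binary decision tree with fewer than $2^Q$ possible query points. Conditionally on $x_{j-1}$, the point $t_j$ is uniform over $R$ values. So the ladder is $(Q,2^Q/R)$-hidden. If $Q=\mathcal Q$ were finite, Lemma 5 with $r=1$ would give
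$$
\beta\le2\epsilon+\frac1{L+1}+\frac{2^Q}R
$$
for all $L$ and $R$. This contradicts $\beta>2\epsilon$. ∎

## 5 Discussion

**Practical implications.** The equivalence of Blum et al. is a statement about sample complexity, and it stands as such. Our results show that it does not extend to efficient predictors. A failure to train barely robust models at twice the radius need not mean that robust learning at the original radius is hard. Our tasks are artificial, and we make no claim about natural data.

**The need for an assumption.** For $\ell_\infty$, the rule (4) with $F=\{\pm1\}^d$ is an NP predicate. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, it therefore has polynomial size whenever $h$ does. So Theorem 1 cannot be made unconditional without proving new circuit lower bounds.

**Remaining gaps.** For $p<\infty$, Theorem 1 applies at radius $1+d^{-a}$ for some constant $a>0$ depending on $p$. The black-box threshold is $1+\Theta(\log d/(pd))$, and we do not know whether hardness for circuits extends that far. For $2\epsilon<\beta\le2\sqrt\epsilon$, we also leave open the exact Euclidean exponent when $\sqrt2<\lambda<2$.

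## Appendix A. Comparing the Geometric Quantities

The second part of the next lemma, with $\eta=2^{-d}$, gives the comparison stated after Theorem 3. The third part relates the upper bound to the lower bound that holds for all $\beta>2\epsilon$.

**Lemma 6.** *For every norm and $\lambda\in(1,2]$:*

1. *$C^*(\lambda)\le P^*(\lambda)\le P(\lambda)$.*
2. *For $\eta\in(0,1)$, we have $P((1-\eta)\lambda)\le1+P^*(\lambda)\,d\ln(5/\eta)$.*
3. *For $\lambda=1+\alpha\le3/2$, we have $P(\lambda)\le\big(1+C^*(\lambda)\,d\ln(70/\alpha)\big)^3$.*

**Proof.** (1) The first inequality is immediate. If $\lambda K\subseteq F+K$, then for every $\mu$ some $u\in F$ has $\mu(u+K)\ge1/|F|$. This gives the second.

(2) Let $V$ be an $\eta$-net of $\lambda K$ with $|V|\le(5/\eta)^d$. By the definition of $P^*$, every nonempty subset of $V$ has at least a $1/P^*(\lambda)$ fraction of its points in $u+K$ for some $u\in K$. Greedy selection gives $F\subseteq K$ with $V\subseteq F+K$ and $|F|\le1+P^*(\lambda)\ln|V|$. Then $\lambda K\subseteq F+(1+\eta)K$, and so
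$$
(1-\eta)\lambda K\subseteq(1-\eta)F+K.
$$

(3) Apply the same argument with unrestricted centers and $\eta=\alpha/14$. For $a=(1-\eta)\lambda$, it gives $aK\subseteq F+K$ with $|F|\le1+C^*(\lambda)d\ln(70/\alpha)$. Iterating,
$$
a^3K\subseteq a^2F+aF+F+K.
$$
Put $\Lambda=(1+\alpha)/(1-\alpha)$. For $\alpha\le1/2$ we have $a^3/\Lambda\ge(1-3\alpha/14)(1+\alpha/4)\ge1$. So $\Lambda K$ is covered by at most $|F|^3$ balls $u+K$. After discarding balls that miss $\Lambda K$, all centers satisfy $\|u\|\le\Lambda+1$.

Scale these centers by $s=1/(\Lambda+1)=(1-\alpha)/2$, which puts them in $K$. Given $w\in K$, choose a center $u$ with $\|\Lambda w-u\|\le1$. Since $s\Lambda=\lambda/2$,
$$
\|\lambda w-su\|\le\lambda/2+s\|\Lambda w-u\|\le1.\qquad∎
$$

The last step applies to any cover of $\Lambda K$ with $\Lambda>1$. It shows that $\lim_{\lambda\downarrow1}P(\lambda)$ is the least number of smaller homothetic copies of $K$ that cover $K$, known as the illumination number of $K$.

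## Appendix B. Proof of Corollary I

We combine Theorem 3 and Lemma 6 with the estimates below. For $u\in K$, the ball $u+K$ is convex and contains $0$. So to cover $\lambda K$ by such balls, it suffices to cover its boundary.

**The $\ell_\infty$ Norm.** The set $F=\{\pm1\}^d$ gives $P(\lambda)\le2^d$. A translate of $K$ contains at most one point of $\{\pm\lambda\}^d$, so $C^*(\lambda)\ge2^d$.

**The $\ell_2$ Norm.** Let $\|u\|=s\in(0,1]$ and $\|v\|=\lambda<2$. Then $v\in u+K$ exactly when
$$
\cos\angle(u,v)\ge\frac{s^2+\lambda^2-1}{2s\lambda}.
$$
The right side is minimized at $s_*=\min\{1,\sqrt{\lambda^2-1}\}$. The resulting cap has angle $\phi$, where $\sin\phi=1/\lambda$ for $\lambda\le\sqrt2$, and $\sin\phi=\sqrt{1-\lambda^2/4}$ otherwise. For fixed $\phi\in(0,\pi/2)$, its normalized area is $\sigma=(\sin\phi)^{d+o(d)}$ (Shannon, 1959).

The uniform measure on the sphere of radius $\lambda$ gives $P^*(\lambda)\ge1/\sigma$. Conversely, if $u$ is uniform on the sphere of radius $s_*$, then $u+K$ contains each point of $\lambda K$ with probability at least $\sigma$. Hence $P^*(\lambda)=1/\sigma$. Lemma 6(2) and the continuity of $\phi$ in $\lambda$ give the same exponential rate for $P(\lambda)$. For $\lambda\le\sqrt2$, this rate also matches the bound $C^*(\lambda)\ge\lambda^d$.

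**Lower Bound for $\ell_p$.** We show that $C^*(\lambda)\ge e^{\kappa d/2}$ for all $\lambda\in(1,2]$. For $p\le2$, this follows from $C^*(\lambda)\ge\lambda^d$ and $p\ln\lambda\ge\kappa$.

Let $p\ge2$, let $\zeta$ be a uniform sign, and let $t\in\mathbb R$. We claim that
$$
\mathbb E\exp\big((1-|\zeta-t|^p)/2\big)\le1.\tag{5}
$$
By convexity, $a=|1-t|^{p/2}$ and $b=|1+t|^{p/2}$ satisfy $a+b\ge2$. The left side of (5) is $\frac12\big(e^{(1-a^2)/2}+e^{(1-b^2)/2}\big)$. Scaling $a$ and $b$ down until $a+b=2$ can only increase it. With $a=1-s$ and $b=1+s$, it equals $e^{-s^2/2}\cosh s\le1$.

Now take $v=\lambda d^{-1/p}(\zeta_1,\dots,\zeta_d)$ with independent uniform signs, and write an arbitrary center as $u=\lambda d^{-1/p}(t_1,\dots,t_d)$. Then $v\in u+K$ exactly when $\sum_i(1-|\zeta_i-t_i|^p)\ge\kappa d$. By (5) and Markov's inequality, this has probability at most $e^{-\kappa d/2}$.

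**Upper Bound for $\ell_p$.** If $\kappa>1/4$ and $\lambda\le3/2$, a $1/2$-net of the unit sphere gives $P(\lambda)\le5^d\le5^{8\kappa d}$.

If $\kappa\le1/4$, split the coordinates as evenly as possible into $B=\min\{d,\lfloor1/(4\kappa)\rfloor\}$ blocks. Each has size at most $1+8\kappa d$. Let $\rho=\lambda B^{-1/p}$. In each block, take a $\rho/4$-net of the sphere of radius $\rho/2$, and let $F\subseteq K$ be the union of these nets. Then $|F|\le5d\cdot5^{8\kappa d}$.

If $\|v\|_p=\lambda$, its restriction $v'$ to some block has norm at least $\rho$. A net point $u$ within $\rho/4$ of $\rho v'/(2\|v'\|_p)$ satisfies $\|v'-u\|_p\le\|v'\|_p-\rho/4$. Since $t^p-(t-\rho/4)^p$ is nondecreasing for $t\ge\rho$,
$$
\|v-u\|_p^p\le\lambda^p-\rho^p\big(1-(3/4)^p\big)\le\lambda^p\Big(1-\frac1{4B}\Big)\le\lambda^p(1-\kappa)=1.
$$
Thus $P(\lambda)\le|F|$.

**Conclusion.** For large $d$ and $d^2\le Q\le e^{d/10}$, the two $\ell_p$ bounds show that the best attainable $\kappa$ is $\Theta(\log Q/d)$ and is at most $1/3$. The corresponding radius is $\lambda=(1-\kappa)^{-1/p}=1+\Theta(\log Q/(pd))$. The last row of the table follows from Theorem 4, since the $\ell_p$ ball is not a polytope when $1<p<\infty$ and $d\ge2$. ∎
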